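# Learnability and Estimation for Finite Mixtures of Sparse Markov Random Fields without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider density estimation for a mixture of $k$ bounded-degree Markov random fields whose graphs, potentials and mixing weights are all unknown. The only other assumption is the usual one for a single field: single-site conditional probabilities are bounded below. This allows every fixed temperature. We first prove a structural result for signed combinations of fields, which transfers near cancellation around one configuration to every other configuration. We then use conditional independence to build a polynomial-size list that approximates every component of non-negligible weight. Finally, we show that maximizing the pseudo-likelihood over sums from this list, and then updating the weights once, gives a mixture that is close to the truth in total variation. No partition function is computed. For every fixed $k$, this is a proper learning algorithm whose running time is polynomial in the number of variables and the inverse accuracy. It needs no separation, rank, genericity or correlation-decay condition. To our knowledge, no such algorithm was known even for two Ising models. The exponent is polynomial in $k$, and polynomial growth is unavoidable for statistical query algorithms. When the components differ at sufficiently many sites, the same algorithm recovers each of them.

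## 1 Introduction

High-dimensional data are often pooled from several unlabeled subpopulations, each with its own sparse dependence structure. Mixtures of trees, mixtures of Bayesian networks, and causal models with a latent class confounder all describe this situation [2, 14, 19, 20, 23]. Two extreme cases are known to be learnable in polynomial time. One is a single Markov random field of bounded degree and bounded interaction strength [1, 5, 7, 16]. The other is a mixture of a fixed number of fields without edges, that is, of product distributions [8, 11, 12]. The natural question is whether their common generalization is also learnable in polynomial time.

We answer this question affirmatively. Fix the alphabet, the degree bound, and the bound on the interaction strength. Given samples from a mixture of $k$ such fields on $n$ variables, our algorithm returns a mixture of at most $k$ fields of the same degree that is within total variation distance $\varepsilon$. It uses

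$$
n^{O(k)}(2k/\varepsilon)^{O(k^3)}\ \text{samples}\qquad\text{and}\qquad n^{O(k^4)}(2k/\varepsilon)^{O(k^6)}\ \text{time}.
$$

The graphs are unknown and may differ between components. If they coincide, the exponent of $n$ in the running time is $O(k^3)$. Components may be arbitrarily close to each other, and weights may be arbitrarily small.

There are two obstacles. First, the parameters need not be identifiable, so methods that invert a well-conditioned moment matrix do not apply. Second, the standard remedy for non-identifiability is unavailable. That remedy is to list candidate models and compare their probabilities with the data [10, 11]. At low temperature, even approximating the partition function of a bounded-degree model is NP-hard [22]. Pseudo-likelihood avoids partition functions, but it can be almost blind to mixing weights.

The first step is a local-to-global theorem. Suppose that a signed combination of fields nearly vanishes on a small neighborhood of one configuration. At any other configuration, its terms can be partitioned into groups so that every group that was significant at the first configuration nearly cancels. The loss is polynomial in $n$, however far apart the two configurations are.

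The second step produces candidates. Fixing the neighbors of a few sites gives many mixtures of product distributions. They have unknown weights, but they share the same local component parameters. Linear relations among those parameters do not depend on the weights, and they can be estimated from data. Each component is then determined by a number of guesses that does not grow with $n$.

The third step selects a candidate. We prove that a near maximizer of the pseudo-likelihood is correct up to its mixing weights, and that one averaging of its posterior probabilities repairs the weights. The proof uses no mixing property of the fields.

Section 2 compares these results with earlier work. Section 3 states the local-to-global theorem, and Section 4 constructs the candidate list. Section 5 gives the estimator and the main theorem. Section 6 treats recovery of the individual components, and Section 7 lists what remains open. The appendices contain the notation and all proofs.

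## 2 Related Work

We describe the closest results and the techniques that we take from them.

**Learning a single field.** Abbeel et al. [1] and Bresler et al. [7] gave polynomial-time algorithms for bounded-degree fields. Later algorithms are faster and work at every fixed temperature [5, 15, 16, 24]. We use the canonical parametrization as in [1], and we verify a proposed neighborhood against all small extensions as in [7]. Hidden variables can make the problem as hard as sparse parity with noise [6]. A mixture has one hidden variable adjacent to every site. Its observed graph is in general complete, so the single-field guarantees do not cover it.

**Mixtures of product distributions.** Freund and Mansour [12] treated two components. Feldman et al. [11] gave a proper learner with exponent $O(k^3)$. Chen and Moitra [8] obtained exponent $O(k^2)$ with more output components, and proved a statistical query lower bound with exponent $\Omega(\sqrt k)$. Gordon et al. [13] studied identification under separation. Guessing the parameters of a few spanning coordinates and solving for the rest comes from [8, 11]. Eliminating components one coordinate at a time appears in [8, 13]. Searching for a gap between scales of closeness was used for Gaussian mixtures by Moitra and Valiant [21]. In these problems the probabilities of a candidate can be computed. Here they cannot.

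**Mixtures of graphical models and latent class confounding.** Meilă and Jordan [20] fitted mixtures of trees by EM, without a global guarantee. The closest provable results are the following.

- Anandkumar et al. [2] recover tree approximations of the components. They assume sparse separators, an isolated variable, and rank conditions that require an alphabet larger than $k$.
- Gordon et al. [14] identify mixtures of Bayesian networks on a known graph under separation conditions.
- Mazaheri et al. [19] recover an unknown common graph, up to Markov equivalence, for generic parameters.

Conditioning on separators or Markov blankets to obtain a mixture of products is due to this line of work. These results concern non-degenerate models. Ours holds for all parameter values that satisfy the degree and strength bounds, including non-identifiable ones.

**Estimation without partition functions.** Pseudo-likelihood was introduced by Besag [3]. Koehler et al. [17] related the efficiency of score matching and pseudo-likelihood to functional inequalities. Wenliang and Kanagawa [25] described the blindness of score-based methods to mixing weights. Koehler et al. [18] handle mixtures of rapidly mixing components by starting a Markov chain at the data. Our components may themselves mix exponentially slowly. Our weight update is one step of EM [9], and the new point is that one step suffices.

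## 3 Local-to-Global Identifiability for Signed Combinations

We begin with the class of fields. Let $\Omega=[q]^n$ with $n,q\ge2$, and call the elements of $[n]$ sites. Write $x^{i\to a}$ for $x$ with its $i$th coordinate replaced by $a$. For a positive function $F$ on $\Omega$, set

$$
F(a\mid x_{-i})=\frac{F(x^{i\to a})}{\sum_{b}F(x^{i\to b})}.
$$

We call $F$ a *field* on a graph if $F(\cdot\mid x_{-i})$ depends only on the neighbors of $i$, for every $i$. Fix $\Delta\ge1$. Let $\mathcal F_\beta$ be the set of fields, not necessarily normalized, that have a graph of maximum degree at most $\Delta$ and satisfy $F(a\mid x_{-i})\ge\beta$ everywhere.

Throughout, $\alpha>0$ is fixed and $\beta=\alpha/2$. Constants in $O(\cdot)$ depend only on $q$, $\Delta$ and $\alpha$.

The conditionals of a sum of members of $\mathcal F_\beta$ are convex combinations of their conditionals, so they are also at least $\beta$. Hence every such sum $F$ satisfies

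$$
F(x')\ge\beta^{|U|}F(x)\quad\text{whenever }x\text{ and }x'\text{ agree outside }U. \tag{1}
$$

If $F$ is also a probability distribution, the chain rule shows that every value of $X_U$ has conditional probability at least $\beta^{|U|}$ given $X_{-U}$.

A site $i$ *$\rho$-separates* $F$ and $F'$ if there are $u,u'\in\Omega$, differing only at $i$, such that

$$
\Bigl|\log\frac{F(u')}{F(u)}-\log\frac{F'(u')}{F'(u)}\Bigr|>\rho. \tag{2}
$$

**Theorem 1.** Let $F_1,\dots,F_K\in\mathcal F_\beta$ with $K\ge2$, and let $0<\eta\le1/10$. There are a family $\mathcal W$ of at most $2^{O(K^3)}$ sets of sites, each of size $O(K^3)$, and a number $A=n^K(2/\eta)^{O(K^3)}\ge1$ with the following property. Let $\mathcal N(x)$ be the set of configurations that agree with $x$ outside some member of $\mathcal W$. For every $z\in\Omega$ there is a partition $\mathcal C(z)$ of $[K]$ such that each class $I\in\mathcal C(z)$ satisfies (a) and (b).

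(a) For every $x\in\Omega$ and every $c\in\mathbb R^K$ that does not vanish on $I$,

$$
\frac{\bigl|\sum_{l\in I}c_lF_l(z)\bigr|}{\sum_{l\in I}|c_l|F_l(z)}
\le\eta+A\,\frac{\max_{x'\in\mathcal N(x)}\bigl|\sum_{l=1}^Kc_lF_l(x')\bigr|}{\sum_{l\in I}|c_l|F_l(x)}.
$$

(b) Any two fields in $I$ are $\eta$-separated by at most $s_*(K)=(2\Delta+1)K^2\bigl(K\Delta+(2\Delta+1)^2\bigr)$ sites.

Appendix B contains the proof.

**Remark 1.** The partition depends on neither $x$ nor $c$. Part (a) compares relative errors at $x$ and at $z$. It therefore remains informative when every path from $x$ to $z$ passes through configurations of exponentially small probability.

## 4 Recovery of Candidate Components

This section introduces the observed model and shows how conditional independence reduces each component to a bounded number of guesses.

### 4.1 The mixture model

**Assumption 1.** We observe independent samples from $P=\sum_{g=1}^k\pi_gP_g$, where $\pi$ is a probability vector and each $P_g\in\mathcal F_\alpha$ is a probability distribution.

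Let $G_g$ be the graph of $P_g$. Let $G$ be the union of these graphs, and let $N(i)$ be the neighborhood of $i$ in $G$. The learner knows $k,q,\Delta,\alpha$ and a bound $d\in[1,k\Delta]$ on the degree of $G$. The choice $d=k\Delta$ is always valid, and $d=\Delta$ is valid for a common graph.

**Remark 2.** An Ising model of degree $\Delta$ whose couplings and external fields are bounded by $\lambda$ belongs to $\mathcal F_\alpha$ with $\alpha=(1+e^{2\lambda(\Delta+1)})^{-1}$. Here $\lambda$ may be any constant. A Bayesian network of bounded total degree, with conditional probabilities bounded below, is covered through its moral graph.

### 4.2 Linear relations from conditional independence

Each local conditional probability defines a vector $(P_g(a\mid x_{-i}))_{g\in[k]}$. The next lemma finds two sets of sites whose vectors span almost all the others. We call a linear combination *bounded* if its coefficients have $\ell_1$-norm at most $2^k$.

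**Lemma 1.** There are a set $W$ of at most $2k(d+1)$ sites, disjoint sets $J,J'\subseteq W$ of size at most $k$, and a configuration $x^\circ$ equal to $1$ outside $W$, with the following properties. Write $v_j=(P_g(x_j^\circ\mid x^\circ_{-j}))_{g}$.

1. The set $J\cup J'$ is independent in $G$, and all its neighbors lie in $W$.
2. Each $v_j$ with $j\in J$ is a bounded combination of $\{v_{j'}\}_{j'\in J'}$.
3. If $i\notin W$, $a\in[q]$ and $x_W=x_W^\circ$, then $v=(P_g(a\mid x_{-i}))_g$ is a bounded combination of $\{v_j\}_{j\in J}$, and also of $\{v_{j'}\}_{j'\in J'}$.

Fix $i,a,x,v$ as in property 3. Put $V=W\setminus(J\cup J')$ and $Y_j=\mathbf 1\{X_j=x_j^\circ\}$. For $c\in\mathbb R^J$, $U\subseteq[n]\setminus(W\cup\{i\})$ and $j'\in J'$, define the observable moment

$$
m(c,U,j')=\mathbb E_P\Bigl[\mathbf 1\{X_{V\cup U}=x_{V\cup U}\}\Bigl(\mathbf 1\{X_i=a\}-\sum_{j\in J}c_jY_j\Bigr)Y_{j'}\Bigr].
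$$

Suppose that $U\supseteq N(i)\setminus W$. Then $\{i\}\cup J\cup J'$ is an independent set whose neighbors all lie in $V\cup U$. Within each component, its variables are independent given $X_{V\cup U}$. Therefore

$$
m(c,U,j')=\sum_g\omega_g\,r_g\,v_{j',g},\qquad r=v-\sum_{j\in J}c_jv_j,\qquad \omega_g=\pi_gP_g(X_{V\cup U}=x_{V\cup U}). \tag{3}
$$

The weights $\omega_g$ are unknown and change with $U$. However, $r$ lies in the span of the $v_{j'}$. If all the moments vanish, then $\sum_g\omega_gr_g^2=0$, so the relation $r_g=0$ holds in every component of positive weight. A quantitative form of this argument gives the list.

**Theorem 2.** There is a constant $\tau_0>0$ such that the following holds under Assumption 1. Let $0<\tau\le\tau_02^{-k}$. From $2^{O(kd)}\tau^{-6}\log n$ samples, one can compute in time $(n/\tau)^{O(kd)}$ a list $\mathcal L\subset\mathcal F_\beta$ such that, with probability at least $0.99$, every $h$ with $\pi_h\ge\tau$ has some $F\in\mathcal L$ satisfying

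$$
\max_{x\in\Omega}\bigl|\log F(x)-\log(\pi_hP_h(x))\bigr|=O(n\tau).
$$

Lemma 1 and Theorem 2 are proved in Appendix C.

## 5 Estimation with Pseudo-Likelihood

It remains to choose among the candidates without normalizing them.

### 5.1 The criterion and the weight update

Let $F=F_1+\dots+F_{k'}$, where $1\le k'\le k$ and $F_h\in\mathcal F_\beta$. Define the loss

$$
\ell(F;x)=-\sum_{i=1}^n\log F(x_i\mid x_{-i}).
$$

Up to a term that does not depend on $F$, its expectation under $P$ is

$$
\mathcal D(P,F)=\sum_{i=1}^n\mathbb E_P\,\mathrm{KL}\bigl(P(\cdot\mid X_{-i})\,\big\|\,F(\cdot\mid X_{-i})\bigr).
$$

We also define

$$
\gamma_h=\frac{F_h}{F},\qquad w_h=\mathbb E_P\gamma_h(X),\qquad Z_h=\sum_xF_h(x),\qquad Q_h=\frac{F_h}{Z_h}.
$$

The loss and the posterior probabilities $\gamma_h$ are easy to evaluate. The distribution $Q_h$ is specified by the potentials of $F_h$, and $Z_h$ is used only in the analysis.

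**Theorem 3.** For every $\varepsilon\in(0,1)$ there is $\delta=n^{-4k}(\varepsilon/2k)^{O(k^3)}$ such that, for all $P$ satisfying Assumption 1 and all $F$ as above,

$$
\mathcal D(P,F)\le\delta\quad\Longrightarrow\quad\sum_{h=1}^{k'}\bigl\|\gamma_hP-w_hQ_h\bigr\|_1\le\varepsilon.
$$

In particular, $\|P-\sum_hw_hQ_h\|_1\le\varepsilon$.

**Remark 3.** The weights $w_h$ cannot be replaced by $Z_h/\sum_{h'}Z_{h'}$. For two product distributions whose marginals differ by a constant at every site, changing the mixing weights by a constant has an exponentially small effect on $\mathcal D$.

### 5.2 The learning algorithm

> **Algorithm 1: Pseudo-likelihood selection with one weight update**
>
> **Input:** three independent samples from $P$ and an accuracy $\varepsilon$.
>
> 1. Take $\delta$ from Theorem 3. Set $\tau=\min\{\tau_02^{-k},\,\delta/(C_1kn^2)\}$ for a large constant $C_1$.
> 2. Compute the list $\mathcal L$ of Theorem 2 from the first sample.
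> 3. Among all nonempty sums $F=\sum_hF_h$ of at most $k$ members of $\mathcal L$, repetitions allowed, choose one with the least average loss on the second sample.
> 4. Let $\widehat w_h$ be the average of $\gamma_h$ on the third sample.
>
> **Output:** the weights $\widehat w_h$ and the potentials of the $F_h$, which specify $\widehat P=\sum_h\widehat w_hQ_h$.

The next theorem is the main result.

**Theorem 4.** Under Assumption 1, for every $\varepsilon\in(0,1)$, Algorithm 1 uses $n^{O(k)}(2k/\varepsilon)^{O(k^3)}$ samples and runs in time

$$
n^{O(k^3d)}(2k/\varepsilon)^{O(k^5d)}.
$$

Its output is a mixture of at most $k$ fields of degree at most $\Delta$. With probability at least $0.9$, it satisfies $d_{\mathrm{TV}}(P,\widehat P)\le\varepsilon$.

Theorems 3 and 4 are proved in Appendix D.

**Remark 4.** If the components are known to be pairwise models, the list can be restricted to pairwise potentials. A mixture of Ising models is therefore learned by a mixture of Ising models. As for a single field, the output is a parametric description. We do not claim that it can be sampled efficiently at low temperature.

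**Remark 5.** The exponent must grow with $k$ and $\Delta$ for statistical query algorithms. Chen and Moitra [8] construct $m=\Omega(\sqrt k)$ vectors $u_1,\dots,u_m\in\mathbb R^k$ with the following property. The entrywise product of every nonempty proper subfamily has sum zero, and that of the whole family does not. Scale the entries into $[-1/2,1/2]$, take disjoint blocks $B_j$ of $\Delta+1$ sites, and set

$$
P_g(x)=2^{-n}\prod_{j=1}^m\Bigl(1+u_{j,g}\prod_{i\in B_j}x_i\Bigr),\qquad x\in\{-1,1\}^n.
$$

These fields satisfy Assumption 1 with $\alpha=1/4$. Their uniform mixture is $2^{-n}(1+b\prod_{i\in B}x_i)$, where $B=\bigcup_jB_j$ and $b\ne0$ does not depend on $n$. Learning it to accuracy $|b|/5$ identifies a parity on $\Omega(\Delta\sqrt k)$ variables. By the standard bound for parities [4], this requires $n^{\Omega(\Delta\sqrt k)}$ queries or tolerance $n^{-\Omega(\Delta\sqrt k)}$.

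## 6 Recovery of Distinct Components

Theorem 4 does not require identifiability. We now show that the output is correct component by component once the components differ at enough sites. The required number of sites does not depend on $n$.

**Theorem 5.** Under Assumption 1, suppose that every two components are $\zeta$-separated by more than $2s_*(2k)=O(k^3)$ sites. Run Algorithm 1 with $\varepsilon\le\min\{\zeta,\min_g\pi_g\}$. With probability at least $0.9$, it returns exactly $k$ components, and after relabeling,

$$
|\widehat w_g-\pi_g|\le\varepsilon,\qquad \max_{x\in\Omega}\bigl|\log Q_g(x)-\log P_g(x)\bigr|\le\varepsilon,\qquad g\in[k].
$$

Appendix E contains the proof. The second bound determines every canonical potential of every component to within $2^{\Delta+1}\varepsilon$. Thresholding therefore recovers all $k$ graphs if each edge lies in a potential of size more than twice this bound.

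## 7 Concluding Remarks

Mixtures of a fixed number of bounded-degree Markov random fields are properly learnable in polynomial time, under the same positivity condition as a single field. Conditional independence supplies a short list of candidates. The local-to-global theorem then allows pseudo-likelihood to select among them at any fixed temperature.

We have not determined the optimal exponent. Our upper bounds are $O(k^3)$ for a common graph and $O(k^4)$ in general, and they do not match the lower bound in Remark 5. Our arguments also use bounded degree. They do not cover dense Ising models of bounded $\ell_1$-width, or trees of unbounded degree.

## References

1. P. Abbeel, D. Koller, A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. *JMLR*, 2006.
2. A. Anandkumar, D. Hsu, F. Huang, S. M. Kakade. Learning mixtures of tree graphical models. *NIPS*, 2012.
3. J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 1975.
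4. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
5. G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.
6. G. Bresler, F. Koehler, A. Moitra. Learning restricted Boltzmann machines via influence maximization. *STOC*, 2019.
7. G. Bresler, E. Mossel, A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J. Comput.*, 2013.
8. S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.
9. A. P. Dempster, N. M. Laird, D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.
10. L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
11. J. Feldman, R. O'Donnell, R. A. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 2008.
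12. Y. Freund, Y. Mansour. Estimating a mixture of two product distributions. *COLT*, 1999.
13. S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, L. J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. *COLT*, 2024.
14. S. L. Gordon, B. Mazaheri, Y. Rabani, L. J. Schulman. Causal inference despite limited global confounding via mixture models. *CLeaR*, 2023.
15. L. Hamilton, F. Koehler, A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NIPS*, 2017.
16. A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
17. F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
18. F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.
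19. B. Mazaheri, S. Gordon, Y. Rabani, L. Schulman. Causal discovery under latent class confounding. arXiv:2311.07454, 2023.
20. M. Meilă, M. I. Jordan. Learning with mixtures of trees. *JMLR*, 2000.
21. A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.
22. A. Sly, N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.*, 2014.
23. B. Thiesson, C. Meek, D. M. Chickering, D. Heckerman. Learning mixtures of DAG models. *UAI*, 1998.
24. M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NIPS*, 2016.
25. L. K. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $n,\ q,\ k$ | Numbers of sites, symbols and components |
| $\Delta,\ d$ | Degree bounds for one component and for the union graph |
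| $\mathcal F_\beta$ | Unnormalized fields of degree at most $\Delta$ with conditionals at least $\beta$ |
| $P_g,\ \pi_g$ | True components and weights |
| $F_h,\ Z_h,\ Q_h$ | A candidate field, its total mass and its normalization |
| $\gamma_h,\ w_h$ | Candidate posterior probability and its mean under $P$ |
| $\mathcal D(P,F)$ | Excess pseudo-likelihood loss |
| $\mathcal W,\ \mathcal N(x),\ \mathcal C(z)$ | Windows, neighborhood and partition in Theorem 1 |

## Appendix B. Proof of the Theorem in Section 3

Write $N_l(i)$ for the neighborhood of $i$ in the graph of $F_l$. Set

$$
s=K\bigl(K\Delta+(2\Delta+1)^2\bigr),\qquad M=\frac{64K}{\beta^2\eta},\qquad\rho_j=\frac{M^{j-K}}{n}\quad(j\in[K]).
$$

Fix $z$. For $S\subseteq[n]$, let $\Omega_S=\{u:u_S=z_S\}$. A site separates two fields *on $\Omega_S$* if (2) holds with $u,u'\in\Omega_S$. Such a site lies outside $S$. All choices below are made by a fixed tie-breaking rule.

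**Step 1: the partition.** Start with $S=\emptyset$, singleton classes, and $j=1$. Suppose that two fields in different classes are $\rho_j$-separated on $\Omega_S$ by fewer than $s$ sites. Add those sites to $S$, merge the two classes, and increase $j$ by one. Repeat until no such pair remains, and let $\mathcal C(z)$ be the final partition.

There are at most $K-1$ merges. At termination, $j\le K$ and $|S|\le Ks$, and the following hold.

- Fields in different classes are $\rho_j$-separated on $\Omega_S$ by at least $s$ sites.
- No site $\sigma$-separates two fields of one class on $\Omega_S$, where $\sigma=\sum_{j'<j}\rho_{j'}\le2\rho_j/M$.

To see the second statement, note that the pair causing merge $j'$ is not $\rho_{j'}$-separated on $\Omega_S$ after that merge. This stays true as $S$ grows. Two fields of one class are joined by a path of such pairs that uses each merge at most once, and the triangle inequality applies. We also record that $n\sigma\le2/M\le\eta/32$.

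Let $g$ and $h$ lie in one class. If $\{i\}\cup N_g(i)\cup N_h(i)$ misses $S$, then any pair $u,u'$ in (2) can be moved into $\Omega_S$ without changing either ratio. Thus at most $(2\Delta+1)|S|\le s_*(K)$ sites $\eta$-separate $F_g$ and $F_h$. This proves (b).

**Step 2: the windows.** Fix a class $I$ and some $h\in I$. For each $g\notin I$, choose a site $i_g$ that $\rho_j$-separates $F_g$ and $F_h$ on $\Omega_S$, with witnesses $u^g$ and $u'^g$. We require that the sets

$$
D_g=\{i_g\}\cup N_g(i_g)\cup N_h(i_g)
$$

be disjoint, and that no two chosen sites be adjacent in any of the $K$ graphs. Each earlier choice excludes at most $K\Delta+(2\Delta+1)^2$ sites. Fewer than $s$ sites are excluded in total, so a greedy choice succeeds.

Put $W=S\cup\bigcup_gD_g$. Then $|W|\le R:=Ks+K(2\Delta+1)$. The construction reads $z$ adaptively, in at most $Ks$ coordinates. It therefore has at most $q^{Ks}$ outcomes as $z$ varies. Let $\mathcal W$ consist of the sets $W$ from all outcomes and all classes. Then $|\mathcal W|\le Kq^{Ks}$.

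**Step 3: eliminating the other classes.** Fix $x$ and $c$, and write $\mu=\sum_lc_lF_l$. Let $y$ equal $z$ on $S$, $u^g$ on each $D_g$, and $x$ elsewhere. This is consistent because every $u^g$ lies in $\Omega_S$.

For $T\subseteq[K]\setminus I$, obtain $y^T$ from $y$ by changing site $i_g$ to its value in $u'^g$, for each $g\in T$. Every $y^T$ lies in $\mathcal N(x)\cap\Omega_S$. Define

$$
r_{l,g}=F_l(y^{\{g\}})/F_l(y)\in[\beta,1/\beta].
$$

Since the chosen sites are pairwise non-adjacent, $F_l(y^T)=F_l(y)\prod_{g\in T}r_{l,g}$. Consequently,

$$
\Lambda:=\sum_{T\subseteq[K]\setminus I}\mu(y^T)\prod_{g\notin I\cup T}(-r_{g,g})
=\sum_{l\in I}c_lF_l(y)\prod_{g\notin I}(r_{l,g}-r_{g,g}). \tag{4}
$$

The terms with $l\notin I$ vanish because of the factor $g=l$. The definition of $\Lambda$ also gives

$$
|\Lambda|\le(2/\beta)^K\max_{x'\in\mathcal N(x)}|\mu(x')|. \tag{5}
$$

**Step 4: moving to $z$.** Let $\Pi=\prod_{g\notin I}(r_{h,g}-r_{g,g})$. The ratios $r_{h,g}$ and $r_{g,g}$ are those of the witnesses, so $|r_{h,g}-r_{g,g}|\ge\beta\rho_j$. Hence $|\Pi|\ge(\beta\rho_1)^K$.

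For $l\in I$, Step 1 gives $|r_{l,g}-r_{h,g}|\le\sigma/\beta$. Therefore

$$
\Bigl|\frac{r_{l,g}-r_{g,g}}{r_{h,g}-r_{g,g}}-1\Bigr|\le\frac{2}{\beta^2M}=\frac{\eta}{32K}.
$$

Each product on the right of (4) is thus within a factor $e^{\eta/16}$ of $\Pi$.

The configurations $y$ and $z$ are joined inside $\Omega_S$ by at most $n$ single-site changes. Put $t=F_h(y)/F_h(z)$. For $l\in I$, Step 1 shows that $F_l(y)$ is within a factor $e^{n\sigma}\le e^{\eta/32}$ of $tF_l(z)$. It follows that

$$
\Lambda=t\,\Pi\sum_{l\in I}c_lF_l(z)(1+e_l),\qquad|e_l|\le\eta.
$$

The same comparison and (1) give

$$
t\sum_{l\in I}|c_l|F_l(z)\ge\tfrac12\beta^R\s_{\!}\sum_{l\in I}|c_l|F_l(x).
$$

Combining the last two displays with (5) proves (a), with

$$
A=2\beta^{-R}\Bigl(\frac{2}{\beta^2\rho_1}\Bigr)^K=n^K(2/\eta)^{O(K^3)}.\qquad\square
$$

## Appendix C. Proofs of the Results in Section 4

### C.1 Proof of Lemma 1

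A *probe* is a triple $(i,y,a)$ with $y\in[q]^{N(i)}$ and $a\in[q]$. Its vector is $(P_g(X_i=a\mid X_{N(i)}=y))_g$.

Start with $W=\emptyset$. A probe is *available* if $i\notin W$ and $y$ agrees with $x^\circ$ on $N(i)\cap W$. Selecting it adds $\{i\}\cup N(i)$ to $W$ and sets $x_i^\circ=a$ and $x^\circ_{N(i)}=y$. Assigned values never change, and the set of available probes only shrinks. The selected sites are distinct and pairwise non-adjacent.

We run two phases. In each phase, repeatedly select an available probe whose vector is farthest from the span of the vectors selected in that phase. Stop when every available vector lies in this span. Each phase makes at most $k$ selections. Let $J'$ and $J$ be the sites selected in the first and second phase. Finally, set $x^\circ=1$ outside $W$. The size bounds and property 1 follow.

Consider one phase, with selected vectors $v^{(1)},\dots,v^{(p)}$ and Gram–Schmidt residuals $u_1,\dots,u_p$. By maximality, every vector $v$ available at step $l$ satisfies $|\langle v,u_l\rangle|\le\|u_l\|^2$.

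A vector still available at the end of the phase can be written as $v=\sum_lc_lv^{(l)}$. Taking the inner product with $u_l$ gives

$$
|c_l|\le1+\sum_{l'>l}|c_{l'}|.
$$

Hence $\|c\|_1\le2^p-1$. The probes of $J$ are available after the first phase, and those in property 3 are available after both phases. This proves properties 2 and 3. $\square$

### C.2 Proof of Theorem 2

Set

$$
L=2k(d+1)+2d+1,\qquad\kappa=\tau^3\alpha^L/4^{k+1}.
$$

By Hoeffding's inequality and a union bound, the stated sample size estimates the probability of every assignment to at most $L$ sites within $\kappa/2^{k+1}$, with probability at least $0.99$. We work on this event. The empirical moments then satisfy $|\widehat m-m|\le\kappa$ whenever $\|c\|_1\le2^k$ and $|U|\le2d$.

Fix $h$ with $\pi_h\ge\tau$. The algorithm enumerates all possibilities for the following data:

- the objects $W,J,J',x^\circ$ of Lemma 1;
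- numbers $\xi_j$ within $\tau/2^k$ of $v_{j,h}$, for $j\in J$;
- for each $i\in W$, its neighborhood in $G_h$ and its conditional probability table under $P_h$, to accuracy $\tau$;
- the number $\log(\pi_hP_h(x^\circ))\in[\log(\tau\alpha^n),0]$, to accuracy $\tau$.

Since $|W|=O(kd)$ and $2^k\le1/\tau$, there are $(n/\tau)^{O(kd)}$ possibilities. We describe the computation for one possibility and analyze it when the data are correct.

**Conditionals outside $W$.** Let $i\notin W$, $a\in[q]$ and $x_W=x_W^\circ$. Search for a set $U_0\subseteq[n]\setminus(W\cup\{i\})$ with $|U_0|\le d$, and a vector $c$ with $\|c\|_1\le2^k$, such that

$$
|\widehat m(c,U_0\cup U_1,j')|\le\kappa \tag{6}
$$

for all $j'\in J'$ and all $U_1\subseteq[n]\setminus(W\cup\{i\})$ with $|U_1|\le d$. For each $U_0$, this is a linear program. Return $\sum_jc_j\xi_j$.

A solution exists. Take $U_0=N(i)\setminus W$, and take $c$ from property 3 of Lemma 1. By (3), all the corresponding population moments vanish.

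Now consider any solution, and use (6) with $U_1=N(i)\setminus W$. By (3),

$$
\Bigl|\sum_g\omega_gr_gv_{j',g}\Bigr|\le2\kappa\qquad(j'\in J').
$$

Properties 2 and 3 give $r=\sum_{j'}b_{j'}v_{j'}$ with $\|b\|_1\le2^k+4^k$. Therefore

$$
\omega_hr_h^2\le\sum_g\omega_gr_g^2\le2\kappa\|b\|_1\le\tau^3\alpha^L.
$$

Since $\omega_h\ge\tau\alpha^L$, we get $|r_h|\le\tau$. The returned value is within $2\tau$ of $P_h(a\mid x_{-i})$.

**From conditionals to a field.** For nonempty $B\subseteq[n]$, define the canonical potential

$$
\theta_B(x_B)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\log P_h(x_{B'},x^\circ_{-B'}).
$$

Möbius inversion gives

$$
\log P_h(x)=\log P_h(x^\circ)+\sum_{B\ne\emptyset}\theta_B(x_B). \tag{7}
$$

Fix $i\in B$, and pair the subsets that differ only in $i$. This expresses $\theta_B(x_B)$ as a signed sum of $2^{|B|}$ logarithms of conditional probabilities at $i$. If $B$ contains another site that is not adjacent to $i$ in $G_h$, these terms cancel. Thus $\theta_B=0$ unless $B$ is a clique of $G_h$, and only sets with $|B|\le\Delta+1$ need to be considered.

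If $B$ meets $W$, choose $i\in B\cap W$ and use the guessed table. Otherwise all the configurations involved agree with $x^\circ$ on $W$, and we use the procedure above. For small $\tau_0$, this estimates every value $\theta_B(x_B)$ within $C_0\tau$, where $C_0$ is a constant.

Set to zero all estimates of magnitude at most $C_0\tau$. The surviving terms lie on cliques of $G_h$, and each value now has error at most $2C_0\tau$. Define $\log F$ by the right side of (7), using these estimates, with the guessed value of $\log(\pi_hP_h(x^\circ))$ as the constant term.

Each site lies in at most $2^\Delta$ cliques. Hence $\log F$ is within $O(n\tau)$ of $\log(\pi_hP_h)$ everywhere. Also, the conditionals of $F$ are within a factor $e^{O(\tau)}$ of those of $P_h$, so $F\in\mathcal F_\beta$ for small $\tau_0$.

A possibility is discarded if a search fails or an estimated conditional is below $\beta$. It is also discarded if the surviving terms give a graph of degree above $\Delta$, or a field with a conditional below $\beta$. These checks are local, and the correct possibility passes them. The remaining fields form $\mathcal L$. All the computations fit within time $(n/\tau)^{O(kd)}$. $\square$

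## Appendix D. Proofs of the Theorems in Section 5

### D.1 Proof of Theorem 3

Put $\eta=\varepsilon/(40k)$. Apply Theorem 1 to the $K=k+k'\le2k$ fields $P_1,\dots,P_k,F_1,\dots,F_{k'}$. Let $R=O(k^3)$, with $R\ge1$, bound the size of the windows. For a class $I$, let $P_I$ be the sum of $\pi_gP_g$ over its true components, and let $F_I$ be the sum of $F_h$ over its candidates. Write $f=P/F$.

**Step 1: $f$ is locally almost constant at most configurations.** Let $e_i(x)$ be the total variation distance between $P(\cdot\mid x_{-i})$ and $F(\cdot\mid x_{-i})$. Pinsker's inequality gives $\mathbb E_Pe_i\le\sqrt\delta$. Both conditionals are at least $\beta$, so

$$
|\log f(x^{i\to a})-\log f(x)|\le2e_i(x)/\beta.
$$

Define $\operatorname{osc}(x)=\max_{x'\in\mathcal N(x)}|\log f(x')-\log f(x)|$. Changing the sites of a window one at a time gives

$$
\operatorname{osc}(x)\le\frac2\beta\sum_{W\in\mathcal W}\ \sum_{i\in W}\ \sum_{x':\,x'_{-W}=x_{-W}}e_i(x').
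$$

Given $X_{-W}$, every value of $X_W$ has probability at least $\beta^R$. The innermost sum therefore has expectation at most $\beta^{-R}\sqrt\delta$, and

$$
\mathbb E_P\operatorname{osc}\le2R|\mathcal W|\beta^{-R-1}\sqrt\delta.
$$

Call $x$ *good* if $\operatorname{osc}(x)\le\lambda:=\eta^2\beta^R/(2A)$. By Markov's inequality, the configurations that are not good have probability at most $\eta$, provided that

$$
\sqrt\delta\le\frac{\eta\lambda\beta^{R+1}}{2R|\mathcal W|}.
$$

The bounds on $R$, $|\mathcal W|$ and $A$ in Appendix B do not depend on the fields. So this condition holds for a uniform choice $\delta=n^{-4k}(\varepsilon/2k)^{O(k^3)}$.

**Step 2: a good configuration controls a class everywhere.** Let $x$ be good and $x'\in\mathcal N(x)$. By (1),

$$
|P(x')-f(x)F(x')|=P(x')\Bigl|1-\frac{f(x)}{f(x')}\Bigr|\le2\lambda\beta^{-R}P(x)=\frac{\eta^2P(x)}{A}.
$$

Let $z$ be arbitrary. Suppose that $I\in\mathcal C(z)$ satisfies

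$$
P_I(x)+f(x)F_I(x)\ge\eta P(x). \tag{8}
$$

Apply Theorem 1(a) with coefficient $\pi_g$ on $P_g$ and coefficient $-f(x)$ on each $F_h$. It gives

$$
|P_I(z)-f(x)F_I(z)|\le2\eta\bigl(P_I(z)+f(x)F_I(z)\bigr).
$$

Since $(1+2\eta)/(1-2\eta)\le e^{5\eta}$, we obtain

$$
e^{-5\eta}P_I(z)\le f(x)F_I(z)\le e^{5\eta}P_I(z). \tag{9}
$$

**Step 3: the weights.** Define

$$
\mathcal X_h=\{x\text{ good}:\gamma_h(x)\ge\eta\},\qquad t_h=\max_{x\in\mathcal X_h}f(x),
$$

with $t_h=0$ if $\mathcal X_h$ is empty.

If $x\in\mathcal X_h$ and $F_h$ belongs to $I$, then $f(x)F_I(x)\ge\gamma_h(x)P(x)\ge\eta P(x)$. Thus (8) holds, and (9) gives $t_hF_I(z)\le e^{5\eta}P_I(z)$. Taking the largest $t_h$ in the class yields

$$
\sum_{h:\,F_h\text{ in }I}t_hF_h(z)\le e^{5\eta}P_I(z). \tag{10}
$$

Sum (10) over the classes of $\mathcal C(z)$, and then over $z$. The result is

$$
\sum_ht_hZ_h\le e^{5\eta}. \tag{11}
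$$

On $[k']\times\Omega$, consider the measures

$$
a(h,x)=\gamma_h(x)P(x)=f(x)F_h(x),\qquad b(h,x)=t_hF_h(x).
$$

The first has mass one. By (11), the second has mass at most $e^{5\eta}$. We have $a(h,x)\le b(h,x)$ whenever $x\in\mathcal X_h$, and the other pairs have $a$-mass at most $\eta+k\eta$. Therefore

$$
\|a-b\|_1=2\sum(a-b)_++\sum b-\sum a\le2(k+1)\eta+e^{5\eta}-1\le11k\eta.
$$

Summing out $x$ gives

$$
\sum_h|w_h-t_hZ_h|\le11k\eta. \tag{12}
$$

Since $b(h,\cdot)=t_hZ_hQ_h$, the triangle inequality gives

$$
\sum_h\|\gamma_hP-w_hQ_h\|_1\le22k\eta\le\varepsilon.\qquad\square
$$

### D.2 Proof of Theorem 4

Assume that the conclusion of Theorem 2 holds. Let $P'=\sum_{h:\pi_h\ge\tau}\pi_hP_h$. This sum is nonempty because $\tau<1/k$. Let $F^*$ be the sum of the corresponding members of $\mathcal L$.

The function $F^*$ is within a factor $e^{O(n\tau)}$ of $P'$ everywhere, and the same holds for their conditionals. Moreover, $|P(a\mid x_{-i})-P'(a\mid x_{-i})|$ is at most the posterior probability, given $x_{-i}$, of the omitted components. That posterior probability has mean at most $k\tau$. All the conditionals are at least $\beta$, so

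$$
\mathcal D(P,F^*)\le nk\tau/\beta+O(n^2\tau)\le\delta/2
$$

when $C_1$ is large.

Every loss lies in $[0,n\log(1/\beta)]$, and there are at most $(|\mathcal L|+1)^k$ sums. By Hoeffding's inequality, a second sample of size $O(n^2\delta^{-2}k\log(|\mathcal L|+1))$ estimates all expected losses within $\delta/4$, with probability at least $0.99$. The selected $F$ then satisfies $\mathcal D(P,F)\le\delta$.

For a third sample of size $N$,

$$
\mathbb E\|\widehat w-w\|_1\le\sum_h\sqrt{w_h/N}\le\sqrt{k/N}.
$$

Thus $N=O(k/\varepsilon^2)$ gives $\|\widehat w-w\|_1\le\varepsilon/2$ with probability at least $0.99$. On these three events, Theorem 3 yields $\|P-\widehat P\|_1\le3\varepsilon/2$. Hence $d_{\mathrm{TV}}(P,\widehat P)\le\varepsilon$.

Finally, $1/\tau=n^{O(k)}(2k/\varepsilon)^{O(k^3)}$, which gives the sample bound. Enumerating the sums and evaluating their losses takes time $(n/\tau)^{O(k^2d)}$, which gives the time bound. The estimates tolerate additive errors that are a small multiple of $\tau$, so logarithms and exponentials need only polynomially many bits. $\square$

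## Appendix E. Proof of the Theorem in Section 6

We work on the events of Appendix D.2 and use the notation of Appendix D.1. Call two fields *close* if at most $s_*(2k)$ sites $\eta$-separate them. By Theorem 1(b), fields in one class are close.

Since $2\eta\le\zeta$, the hypothesis implies that no two true components are close. By the triangle inequality, no candidate is close to two true components. In particular, each class contains at most one true component.

For each $g$, there is a good configuration $x^g$ with $\pi_gP_g(x^g)\ge\eta P(x^g)$. Otherwise, summing over the good configurations and the remaining ones would give $\pi_g\le2\eta<\varepsilon$.

Fix $z$, and let $I\in\mathcal C(z)$ contain $P_g$. Condition (8) holds at $x^g$, so (9) gives

$$
e^{-5\eta}\pi_gP_g(z)\le f(x^g)F_I(z)\le e^{5\eta}\pi_gP_g(z). \tag{13}
$$

Thus $I$ contains a candidate. There are $k$ such classes and at most $k$ candidates, so each of these classes contains exactly one. A candidate is close to at most one true component, so the resulting matching does not depend on $z$. Relabel so that $F_g$ is matched with $P_g$.

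Now (13) holds with $F_I=F_g$ for all $z$. Normalizing gives

$$
\max_z|\log Q_g(z)-\log P_g(z)|\le10\eta\le\varepsilon.
$$

Summing (10) over $z$ gives $t_gZ_g\le e^{5\eta}\pi_g$. Together with (12), this implies

$$
\sum_g(w_g-\pi_g)_+\le11k\eta+e^{5\eta}-1\le18k\eta\le\varepsilon/2.
$$

Both $w$ and $\pi$ sum to one, so $|w_g-\pi_g|\le\varepsilon/2$ for every $g$. Since $\|\widehat w-w\|_1\le\varepsilon/2$, we conclude that $|\widehat w_g-\pi_g|\le\varepsilon$. $\square$
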